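# On the infimum of the upper envelope of functions with star-shaped sublevel sets

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $X$ be a bounded subset of a reflexive Banach space and $\Lambda$ a compact convex set. Let $f:X\times\Lambda\to\mathbf R$ be upper semicontinuous and quasi-concave in $\lambda$, and uniformly equicontinuous in $x$. We prove that
$$\inf_X\sup_\Lambda f=\sup_\Lambda\inf_X f$$
whenever the sublevel sets of the functions $f(\cdot,\lambda)$ are star-shaped, with no relation among their centres. Thus, in this setting, convexity can be replaced by star-shapedness in Sion's theorem. Both $X$ and $\Lambda$ may be infinite-dimensional, and no weak lower semicontinuity is assumed. The statement is false for contractible sublevel sets, even in Hilbert space, and it is false in a non-separable $\ell_1$-space. The same method gives the minimax equality for families of linear functionals perturbed by Lipschitz functions with the critical constant.

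## 1. Introduction

In all that follows, $X$ is a non-empty subset of a real Banach space $E$, and $\Lambda$ is a non-empty compact convex subset of a Hausdorff topological vector space. We consider functions $f:X\times\Lambda\to\mathbf R$ such that *$f(x,\cdot)$ is upper semicontinuous and quasi-concave for each $x\in X$*. The upper envelope
$$\Phi(x):=\sup_{\lambda\in\Lambda}f(x,\lambda)$$
satisfies
$$\sup_{\lambda\in\Lambda}\inf_{x\in X}f(x,\lambda)\le\inf_X\Phi.\tag{1.1}$$
The problem studied by Ricceri in [17] is to recognize when (1.1) is an equality.

By Sion's theorem [18], this is the case if $X$ is convex and each $f(\cdot,\lambda)$ is lower semicontinuous with convex sublevel sets. When $\Lambda$ is an interval, Ricceri showed that connected sublevel sets are enough [14], and that quasi-concavity can be relaxed too [16]. The formulas of [15] and [17] rest on these one-parameter results.

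For larger parameter sets, the topological theorems known to us require more. Some assume that finite intersections of sublevel sets are connected, as in [10]. Others combine contractibility, or a continuous choice of minimizers, with compactness or finite-dimensionality, as in [11] and, recently, [3].

With infinitely many parameters, even contractibility is insufficient. Let $X$ and $\Lambda$ be the closed unit ball of $\ell_2$, the latter with the weak topology, and put
$$f(x,\lambda)=\langle\lambda,x\rangle+2(1-\|x\|).$$
For $r>2$, the set $\{x\in X:f(x,\lambda)<r\}$ is $X$. For $r\le2$, it deforms radially onto $\{x:\|x\|=1,\ \langle\lambda,x\rangle<r\}$, which is empty, a spherical cap, or the whole sphere of $\ell_2$. So all the non-empty sublevel sets are contractible. However, $\inf_Xf(\cdot,\lambda)=-\|\lambda\|$ and $\Phi(x)=2-\|x\|$. Hence (1.1) reads $0<1$.

We show that star-shapedness does suffice, for any number of parameters. Our terminology is as follows.

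A set $S\subseteq E$ is *star-shaped* if it has a point $c$, called a centre, such that $[c,x]\subseteq S$ for all $x\in S$. A function $g:X\to\mathbf R$ is *inf-starshaped* if each set $g^{-1}(]-\infty,r[)$ is empty or star-shaped. The centre may depend on $r$.

A Banach space is *Fréchet renormable* if it has an equivalent norm which is Fréchet differentiable off the origin. Reflexive spaces and spaces with separable dual have this property [5]. It passes from $E$ to $E\times\mathbf R$, by taking the $\ell_2$-sum.

**THEOREM 1.1.** - *Assume that:*

$(i_1)$ *either $X$ is bounded and $E$ is Fréchet renormable, or $X$ is relatively weakly compact;*

$(i_2)$ *$f(\cdot,\lambda)$ is inf-starshaped for each $\lambda\in\Lambda$.*

*Then, for every $\varepsilon>0$,*
$$\sup_{\lambda\in\Lambda}\inf_{x\in X}f(x,\lambda)=\inf_{x\in X}\ \sup_{\lambda\in\Lambda}\ \inf_{y\in X,\ \|y-x\|<\varepsilon}f(y,\lambda).\tag{1.2}$$
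*In particular, if the family $\{f(\cdot,\lambda)\}_{\lambda\in\Lambda}$ is uniformly equicontinuous, then*
$$\inf_X\Phi=\sup_{\lambda\in\Lambda}\inf_{x\in X}f(x,\lambda).$$

The usual reductions to a compact situation are not available here. Restriction to a polytope destroys star-shapedness. Also, a closed star-shaped set need not be weakly closed, as the union of the segments $[e_0,e_n]$, $n\ge1$, in $\ell_2$ shows.

The next result concerns the class of functions treated in [15] and in Theorem 3.4 of [17]. There, the parameter ranges over an interval, and for a dense set of parameters the Lipschitz constant of the perturbation is strictly smaller than the norm of the linear part. We remove both restrictions, under a geometric hypothesis.

**THEOREM 1.2.** - *Let $X=E$, and let $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ be a bounded family in $E^*$ such that $f(\cdot,\lambda)-\varphi_\lambda$ is $\|\varphi_\lambda\|$-Lipschitz for each $\lambda$. Assume one of the following:*

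$(i_3)$ *$E$ is uniformly smooth;*

$(i_4)$ *all the $\varphi_\lambda$ lie in a norm compact set $C\subseteq E^*$ such that $\varphi/\|\varphi\|$ is an extreme point of the unit ball of $E^*$ for each $\varphi\in C\setminus\{0\}$.*

*Then equality holds in (1.1).*

Both theorems come from one intersection principle. Call a family $\{S_\lambda\}_{\lambda\in\Lambda}$ of subsets of a Banach space $Z$ *admissible* if, for each $x\in Z$, the set
$$K_x:=\{\lambda\in\Lambda:x\notin S_\lambda\}$$
is closed and convex.

**THEOREM 1.3.** - *Let $Z$ be Fréchet renormable, let $\ell\in Z^*$, and let $\{S_\lambda\}$ be an admissible family of subsets of $Z$, all containing $0$. Assume that there is a bounded family $\{u_\lambda\}$ in $Z$ such that*
$$\ell(u_\lambda)=1\quad\text{and}\quad S_\lambda+tu_\lambda\subseteq S_\lambda\qquad(\lambda\in\Lambda,\ t\ge0).$$
*Then*
$$\inf_{m\in\ell^{-1}(1)}\ \sup_{\lambda\in\Lambda}\operatorname{dist}(m,S_\lambda)=0.$$

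No regularity of $\lambda\mapsto u_\lambda$ is required. Unlike Sion's theorem, these results depend on the geometry of the space.

**THEOREM 1.4.** - $(a)$ *Let $X$ be the closed unit ball of $\ell_1(\Gamma)$, where $\Gamma$ has the cardinality of the continuum. There exist $\Lambda$ and $f$ such that each $f(\cdot,\lambda)$ is $1$-Lipschitz and inf-starshaped, while (1.1) is strict.*

$(b)$ *Let $\varphi\in E^*$ have norm one and not be an extreme point of the unit ball. There is $f:E\times[-1,1]\to\mathbf R$, affine in $\lambda$, such that each $f(\cdot,\lambda)-\varphi$ is $1$-Lipschitz, while (1.1) is strict.*

Consequently, the conclusion of Theorem 1.2 holds for all relatively norm compact families $\{\varphi_\lambda\}$ if and only if $E^*$ is strictly convex. We do not know whether Theorem 1.1 holds for all bounded subsets of every separable Banach space.

Some consequences are collected in Section 3. The simplest is the following.

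**PROPOSITION 1.1.** - *Let $F$ be a uniformly continuous map from a bounded subset $X$ of a reflexive space into a Banach space. If the inverse image of every open half-space is empty or star-shaped, then $\overline{F(X)}$ is convex.*

## 2. Proofs of the basic results

We use three classical results. They are due, respectively, to Klee [8] and Berge [1], to Ekeland [6], and to Davis, Figiel, Johnson and Pełczyński [4].

**THEOREM 2.A.** - *Let $C_1,\dots,C_k$, $k\ge2$, be compact convex sets in a Euclidean space whose union is convex. If any $k-1$ of them have a common point, then all of them do.*

**THEOREM 2.B.** - *Let $(W,d)$ be a complete metric space and let $J:W\to\mathbf R$ be lower semicontinuous and bounded below. For each $w_0\in W$ and $\eta>0$, there is $w\in W$ such that $J(w)\le J(w_0)$ and $J(w')\ge J(w)-\eta\,d(w,w')$ for all $w'\in W$.*

**THEOREM 2.C.** - *If $X\subseteq E$ is relatively weakly compact, there are a reflexive space $E_1$ and an injective bounded linear operator $j:E_1\to E$ such that $X$ is contained in the image of the unit ball of $E_1$.*

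The use of Theorem 2.A in minimax theory goes back to Berge, and the formulation of minimax equalities as intersection problems is standard (see [7]). Here Theorem 2.A supplies a descent direction, and Theorem 2.B is applied in a space of compact sets.

Given an admissible family, call a set a *transversal* if it meets every $S_\lambda$. Thus $A$ is a transversal exactly when $\bigcap_{x\in A}K_x=\emptyset$. Since $\Lambda$ is compact, every transversal contains a finite one.

**LEMMA 2.1.** - *Suppose that $G$ is a transversal and $N$ is not. Then there are a finite set $F\subseteq G$ and $\lambda\in\Lambda$ such that $N\cup F$ is a transversal and*
$$F\subseteq S_\lambda,\qquad N\cap S_\lambda=\emptyset.$$

PROOF. The set $\Lambda_0:=\{\lambda\in\Lambda:N\cap S_\lambda=\emptyset\}$ is non-empty, compact and convex. Choose $F=\{x_1,\dots,x_k\}\subseteq G$ of least cardinality such that
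$$\Lambda_0\cap K_{x_1}\cap\dots\cap K_{x_k}=\emptyset.$$
Then $N\cup F$ is a transversal. If $k=1$, any $\lambda\in\Lambda_0$ has the required properties.

Let $k\ge2$. By minimality, for each $j$ there is $\lambda_j\in\Lambda_0\cap\bigcap_{i\ne j}K_{x_i}$. Let $\Sigma$ be the standard simplex of $\mathbf R^k$, and define $\pi:\Sigma\to\Lambda_0$ by $\pi(a)=\sum_ja_j\lambda_j$. The sets $C_i:=\pi^{-1}(K_{x_i})$ are compact and convex. They have empty intersection, and any $k-1$ of them share a vertex of $\Sigma$. By Theorem 2.A, they do not cover $\Sigma$. Take $\lambda=\pi(a)$ with $a\in\Sigma\setminus\bigcup_iC_i$. $\triangle$

*Proof of Theorem 1.3.* We may assume that the norm of $Z$ is Fréchet differentiable off the origin. Let $M>0$ bound the norms of the $u_\lambda$. Fix $\varepsilon\in\,]0,M]$ and put
$$\theta=\frac\varepsilon4,\qquad\eta=\frac{\varepsilon^2}{32M^2}.$$

*Step 1: an extremal pair.* Let $\mathcal K$ be the family of all non-empty compact sets $T\subseteq Z$ such that
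$$\inf_{y\in T}\operatorname{dist}(y,S_\lambda)=0\quad\text{for all }\lambda\in\Lambda.$$
Each of these infima is a $1$-Lipschitz function of $T$ for the Hausdorff distance $d_H$. So $\mathcal K$ is closed in the complete space of all non-empty compact subsets of $Z$. Hence
$$W:=\{(m,T)\in Z\times\mathcal K:\ell(m)\le1\}$$
is complete for the metric $d((m,T),(m',T'))=\max\{\|m-m'\|,d_H(T,T')\}$.

Consider the continuous positive functions
$$\rho(m,T)=\max\Big\{\varepsilon,\ \max_{y\in T}\|y-m\|\Big\},\qquad J(m,T)=\rho(m,T)+\varepsilon(1-\ell(m))$$
on $W$. We have $(0,\{0\})\in W$ and $J(0,\{0\})=2\varepsilon$. Theorem 2.B gives $(m,T)\in W$ such that $J(m,T)\le2\varepsilon$ and
$$J(m',T')\ge J(m,T)-\eta\,d((m,T),(m',T'))\quad\text{for all }(m',T')\in W.\tag{2.1}$$
Put $R=\rho(m,T)$. Since $T\in\mathcal K$,
$$\sup_{\lambda\in\Lambda}\operatorname{dist}(m,S_\lambda)\le R\le2\varepsilon.$$
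It therefore suffices to prove that $\ell(m)=1$. Suppose that $\ell(m)<1$.

*Step 2: choice of a scale.* The set $Q:=\{y-m:y\in T,\ \|y-m\|\ge R/2\}$ is compact and does not contain $0$. For $t>0$, put
$$\sigma(t)=\sup_{z\in Q}\ \sup_{\|v\|\le M}\frac{\|z+tv\|+\|z-tv\|-2\|z\|}{t},$$
with $\sigma=0$ if $Q$ is empty. The inner supremum is continuous in $z$. By convexity and Fréchet differentiability of the norm, it decreases to $0$ as $t\downarrow0$. So $\sigma(t)\to0$, by Dini's theorem.

Fix $t\in\,]0,M]$ so small that, with $h:=\theta t/M$,
$$h\le1-\ell(m),\qquad3Mt\le\frac R2,\qquad\sigma(t)+t+\frac{Mt}{\theta}\le\theta.\tag{2.2}$$
Note that $h\le t$. Set
$$G=\{x\in Z:\operatorname{dist}(x,T)<t^2\},$$
$$N=\{x\in Z:\operatorname{dist}(x,T)\le2Mt,\ \|x-m\|\le R-\theta t\}.$$
Since $T\in\mathcal K$, the set $G$ is a transversal.

*Step 3: a descent direction.* We claim that there are $\lambda\in\Lambda$ and a transversal $A\subseteq N\cup G$ such that
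$$\|x-m-hu_\lambda\|\le R+2\theta h\quad\text{for all }x\in A.\tag{2.3}$$
For $x\in N$ and any $\lambda$, the left-hand side is at most $R-\theta t+hM=R$. So, if $N$ is a transversal, we take $A=N$ and any $\lambda$.

Otherwise, let $F$ and $\lambda$ be given by Lemma 2.1, and put $A=N\cup F$ and $u=u_\lambda$. We must check (2.3) for $x\in F$. As $x\in S_\lambda$, we have $x+tu\in S_\lambda$, and so $x+tu\notin N$. But $\operatorname{dist}(x+tu,T)\le t^2+Mt\le2Mt$. Consequently,
$$\|x+tu-m\|>R-\theta t.$$
Choose $y\in T$ with $\|x-y\|<t^2$, and put $z=y-m$. Then
$$\|z\|\le R,\qquad\|z+tu\|>R-\theta t-t^2.$$
In particular, $\|z\|>R-3Mt\ge R/2$, so that $z\in Q$. By the definition of $\sigma$,
$$\|z-tu\|\le2\|z\|+t\sigma(t)-\|z+tu\|\le R+t(\theta+\sigma(t)+t).$$
Since $0<h\le t$, convexity of the norm gives
$$\|z-hu\|\le R+h(\theta+\sigma(t)+t).$$
Finally, $\|x-y\|<t^2=hMt/\theta$. So (2.2) yields
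$$\|x-m-hu\|\le R+h\Big(\theta+\sigma(t)+t+\frac{Mt}\theta\Big)\le R+2\theta h,$$
which proves the claim.

*Step 4: the contradiction.* Choose a finite transversal $A_0\subseteq A$, and put
$$m'=m+hu_\lambda,\qquad T'=A_0\cup(T+hu_\lambda).$$
Then $T'\in\mathcal K$ and $\ell(m')=\ell(m)+h\le1$, so $(m',T')\in W$. All points of $A_0$ lie within $2Mt$ of $T$, and $\|hu_\lambda\|\le Mt$. Hence $d((m,T),(m',T'))\le2Mt$, and (2.1) gives
$$J(m',T')\ge J(m,T)-\frac{\varepsilon^2t}{16M}.$$
On the other hand, (2.3) implies $\rho(m',T')\le R+2\theta h$. Therefore
$$J(m',T')\le J(m,T)+2\theta h-\varepsilon h=J(m,T)-\frac{\varepsilon^2t}{8M}.$$
The last two inequalities are incompatible. $\triangle$

**PROPOSITION 2.1.** - *Let $X$ satisfy $(i_1)$, and let $\{S_\lambda\}$ be an admissible family of star-shaped subsets of $X$. Then*
$$\inf_{m\in E}\sup_{\lambda\in\Lambda}\operatorname{dist}(m,S_\lambda)=0.$$

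PROOF. First, let $E$ be Fréchet renormable and $b:=\sup_{x\in X}\|x\|<+\infty$. Let $c_\lambda$ be a centre of $S_\lambda$. In $Z=E\times\mathbf R$, normed by $\|x\|+|s|$, consider the cones
$$\widehat S_\lambda=\{(sx,s):s\ge0,\ x\in S_\lambda\}.$$
For $s>0$, we have $(z,s)\notin\widehat S_\lambda$ if and only if $z/s\notin S_\lambda$. For $s\le0$, membership of $(z,s)$ in $\widehat S_\lambda$ does not depend on $\lambda$. So these cones form an admissible family, and they all contain $0$.

By star-shapedness, $\widehat S_\lambda+t(c_\lambda,1)\subseteq\widehat S_\lambda$ for $t\ge0$. Apply Theorem 1.3 with $\ell(z,s)=s$. Given $\varepsilon>0$, we obtain $m\in E$ such that, for each $\lambda$, there are $x\in S_\lambda$ and $s\ge0$ with
$$\|m-sx\|+|1-s|<\varepsilon.$$
Then $\|m-x\|<\varepsilon(1+b)$, as required.

Now let $X$ be relatively weakly compact, and take $E_1$ and $j$ as in Theorem 2.C. The sets $j^{-1}(S_\lambda)$ form an admissible family of star-shaped subsets of the unit ball of the reflexive space $E_1$. The first case applies to them, and the boundedness of $j$ gives the conclusion. $\triangle$

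*Proof of Theorem 1.1.* The inequality $\le$ in (1.2) is clear. Fix a real number $r>\sup_\Lambda\inf_Xf$. The sets
$$S_\lambda=\{x\in X:f(x,\lambda)<r\}$$
are non-empty, hence star-shaped. They form an admissible family by our standing assumption on $f$.

Proposition 2.1 gives $m\in E$ with $\operatorname{dist}(m,S_\lambda)<\varepsilon/2$ for all $\lambda$. In particular, there is $x\in X$ with $\|x-m\|<\varepsilon/2$. Each $S_\lambda$ then contains a point at distance less than $\varepsilon$ from $x$. So the right-hand side of (1.2) is at most $r$, and (1.2) follows.

Under uniform equicontinuity, the right-hand side of (1.2) tends to $\inf_X\Phi$ as $\varepsilon\downarrow0$. $\triangle$

*Proof of Theorem 1.2.* For $\varphi\in E^*$, consider the non-negative sublinear function
$$q_\varphi(v)=\varphi(v)+\|\varphi\|\|v\|.$$
By hypothesis,
$$f(x+v,\lambda)\le f(x,\lambda)+q_{\varphi_\lambda}(v)\qquad(x,v\in E).\tag{2.4}$$
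Also, each $f(\cdot,\lambda)$ is $2L$-Lipschitz, where $L=\sup_\lambda\|\varphi_\lambda\|$.

Fix a real number $r>\sup_\Lambda\inf_Ef$. By compactness of $\Lambda$, there are $y_1,\dots,y_k\in E$ such that
$$\min_if(y_i,\lambda)<r\quad\text{for all }\lambda\in\Lambda.\tag{2.5}$$
Let $\varepsilon>0$. We claim that there is a bounded family $\{v_\lambda\}$ in $E$, taking finitely many values in case $(i_4)$, such that
$$q_{\varphi_\lambda}(v_\lambda-y_i)\le\varepsilon\qquad(\lambda\in\Lambda,\ 1\le i\le k).\tag{2.6}$$

Assume $(i_3)$. If $\varphi_\lambda=0$, take $v_\lambda=0$. Otherwise, since $E$ is reflexive, there is a unit vector $w_\lambda$ with $\varphi_\lambda(w_\lambda)=-\|\varphi_\lambda\|$. For $s>0$, we have $\|\varphi_\lambda\|\|sw_\lambda+y_i\|\ge s\|\varphi_\lambda\|-\varphi_\lambda(y_i)$. Hence
$$q_{\varphi_\lambda}(sw_\lambda-y_i)\le L\big(\|sw_\lambda+y_i\|+\|sw_\lambda-y_i\|-2s\big).$$
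By uniform smoothness, the right-hand side tends to $0$ as $s\to+\infty$, uniformly in $\lambda$. So we take $v_\lambda=sw_\lambda$, with one large $s$.

Assume $(i_4)$, and fix $\varphi\in C\setminus\{0\}$. The function
$$p(z_1,\dots,z_k)=\inf_{v\in E}\sum_iq_\varphi(v+z_i)$$
is finite and sublinear on $E^k$, and it vanishes on the diagonal. By the Hahn-Banach theorem, there are linear functionals $\zeta_1,\dots,\zeta_k$ on $E$ such that $\sum_i\zeta_i(z_i)\le p(z_1,\dots,z_k)$ everywhere, with equality at $(-y_1,\dots,-y_k)$. It follows that $\sum_i\zeta_i=0$ and $\zeta_i\le q_\varphi$ for each $i$.

Thus the functionals $\varphi-\zeta_i$ have norm at most $\|\varphi\|$, and their mean is $\varphi$. By extremality, all the $\zeta_i$ vanish. Hence $p(-y_1,\dots,-y_k)=0$, and some $v$ satisfies $q_\varphi(v-y_i)<\varepsilon$ for all $i$. For $\varphi=0$, any $v$ does so. These strict inequalities persist in a norm neighbourhood of $\varphi$, so the compactness of $C$ proves the claim.

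Put $E_0=E$ in case $(i_3)$. In case $(i_4)$, let $E_0$ be the finite-dimensional space spanned by the $y_i$ and the $v_\lambda$. In both cases, $Z=E_0\times\mathbf R$ is Fréchet renormable. Set
$$S_\lambda=\Big\{(m,s)\in Z:\min_if(m+(1-s)y_i,\lambda)<r+\varepsilon s\Big\}.$$
This family is admissible, and $0\in S_\lambda$ by (2.5). Adding $t(v_\lambda,1)$ to $(m,s)$ changes $m+(1-s)y_i$ by $t(v_\lambda-y_i)$. So (2.4) and (2.6) give
$$S_\lambda+t(v_\lambda,1)\subseteq S_\lambda\qquad(t\ge0).$$

By Theorem 1.3, there is $m\in E_0$ such that each $S_\lambda$ contains a point $(m',s)$ with $\|m-m'\|+|1-s|<\varepsilon$. Therefore
$$\Phi(m)\le r+\varepsilon(1+\varepsilon)+2L\varepsilon\big(1+\max_i\|y_i\|\big).$$
The points $y_i$ do not depend on $\varepsilon$. Hence $\inf_E\Phi\le r$, and the conclusion follows. $\triangle$

*Proof of Theorem 1.4.* $(a)$ We take for $\Gamma$ the family of all non-empty relatively open subsets of $[0,1]$ of Lebesgue measure at most $1/2$. Let $\{e_O\}_{O\in\Gamma}$ be the unit vector basis of $\ell_1(\Gamma)$, and let $D\subseteq X$ be its convex hull. Each $x\in D$ has finite support, so the set
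$$U_x:=\bigcap\{O\in\Gamma:x_O>0\}$$
is open. Let $\Lambda$ be the set of Borel probability measures on $[0,1]$, with the weak$^*$ topology, and put
$$S_\lambda=\{x\in D:\lambda(U_x)>0\}.$$
For open $U$, the set $\{\lambda:\lambda(U)=0\}$ is closed and convex. So this family is admissible.

Let us show that each $S_\lambda$ is star-shaped. Choose $O\in\Gamma$ containing a countable dense subset of $\operatorname{supp}\lambda$. Then $\lambda(O)>0$, so $e_O\in S_\lambda$. If $x\in S_\lambda$, the open set $U_x$ meets $\operatorname{supp}\lambda$, and hence so does $U_x\cap O$. Thus $\lambda(U_x\cap O)>0$. Since $U_y\supseteq U_x\cap O$ for every $y\in[e_O,x]$, the point $e_O$ is a centre of $S_\lambda$.

Define $f(x,\lambda)=\operatorname{dist}(x,S_\lambda)$. We have
$$\{\lambda\in\Lambda:f(x,\lambda)\ge r\}=\bigcap_{\|y-x\|<r}K_y\qquad(r>0),$$
so $f(x,\cdot)$ is upper semicontinuous and quasi-concave. The function $f(\cdot,\lambda)$ is $1$-Lipschitz and has infimum $0$. It is inf-starshaped, because a centre $c$ of $S_\lambda$ satisfies
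$$f((1-s)x+sc,\lambda)\le(1-s)f(x,\lambda)\qquad(0\le s\le1).$$

Now fix $m\in X$, and put $a(t)=\sum_{O\ni t}|m_O|$. Since $\int_0^1a(t)\,dt\le\|m\|/2$, there is $t$ with $a(t)\le\|m\|/2$. Let $\delta_t$ be the Dirac measure at $t$. Every $x\in S_{\delta_t}$ has norm one and is supported in $\{O:t\in O\}$. Summing separately over the sets $O$ which contain $t$ and over those which do not, we get
$$\|x-m\|\ge(1-a(t))+(\|m\|-a(t))\ge1.$$
So $\Phi\ge1$ on $X$, whereas $\sup_\Lambda\inf_Xf=0$.

$(b)$ Choose $\zeta\in E^*\setminus\{0\}$ with $\|\varphi\pm\zeta\|\le1$, and put
$$f(x,\lambda)=\tfrac12\big(\lambda\cos\zeta(x)+|\sin\zeta(x)|\big).$$
Given $x,y,\lambda$, we have $f(x,\lambda)-f(y,\lambda)=a\zeta(x-y)$ for some $a\in[-1,1]$. As $\|a\zeta-\varphi\|\le1$, the function $f(\cdot,\lambda)-\varphi$ is $1$-Lipschitz. Finally, $\Phi\ge1/2$ everywhere, while $\inf_Ef(\cdot,\lambda)=-|\lambda|/2\le0$. $\triangle$

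## 3. Some applications

In this section, $Y$ is a non-zero real Banach space, subject to no geometric condition. We begin with a convexity theorem for ranges. Proposition 1.1 is its case $(a)$ with $P=\{0\}$.

**THEOREM 3.1.** - *Let $P\subseteq Y$ be a closed convex cone, let $P^+=\{\mu\in Y^*:\mu\ge0\text{ on }P\}$, and let $F:X\to Y$. Assume one of the following:*

$(a)$ *$X$ satisfies $(i_1)$, $F$ is uniformly continuous, and $\mu\circ F$ is inf-starshaped for each $\mu\in P^+$;*

$(b)$ *$X=E$ is uniformly smooth, and there is a bounded linear operator $A:E\to Y$ such that $\mu\circ(F-A)$ is $\|\mu\circ A\|$-Lipschitz for each $\mu\in P^+$.*

*Then $\overline{F(X)+P}$ is convex.*

PROOF. Fix $y$ in the convex hull of $F(X)+P$. Take $\Lambda=\{\mu\in P^+:\|\mu\|\le1\}$, with the weak$^*$ topology, and
$$f(x,\mu)=\mu(F(x)-y).$$
The choice of $y$ gives $\inf_Xf(\cdot,\mu)\le0$ for each $\mu\in\Lambda$. By the Hahn-Banach theorem,
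$$\Phi(x)=\operatorname{dist}(y,F(x)+P).$$
Apply Theorem 1.1 in case $(a)$, and Theorem 1.2 with $\varphi_\mu=\mu\circ A$ in case $(b)$. We obtain $\inf_X\Phi=0$. So $\overline{F(X)+P}$ contains the convex hull of $F(X)+P$, and hence it is convex. $\triangle$

**REMARK 3.1.** - For $Y=E$, $P=\{0\}$ and $A$ the identity, case $(b)$ says that a nonexpansive perturbation of the identity has a range with convex closure. This is known from the work of Pazy [12] and Reich [13], which relies on resolvents obtained from the contraction principle. In Theorem 3.1, the perturbation is controlled only by the functionals in $P^+$, and need not be nonexpansive.

The next result is a counterpart of Theorems 1.3 and 3.3 of [17] for infinitely many parameters.

**THEOREM 3.2.** - *Let $X$ satisfy $(i_1)$, and let $\omega:X\to\mathbf R$ and $F:X\to Y$ be uniformly continuous. Let $\Lambda\subseteq Y^*$ be non-empty, convex and weak$^*$ compact, and put $H(y)=\max_{\mu\in\Lambda}\mu(y)$. Assume that $\omega+\mu\circ F$ is inf-starshaped for each $\mu\in\Lambda$. Then*
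$$\inf_X(\omega+H\circ F)=\max_{\mu\in\Lambda}\inf_X(\omega+\mu\circ F).$$
*Moreover, let $\tilde x$ be a global minimum of $\omega+H\circ F$ such that $H$ is Gâteaux differentiable at $F(\tilde x)$. Then $\tilde x$ is also a global minimum of*
$$x\mapsto\omega(x)+H'(F(\tilde x))(F(x)).$$

PROOF. The set $\Lambda$ is norm bounded, so the family $\{\omega+\mu\circ F\}_{\mu\in\Lambda}$ is uniformly equicontinuous and Theorem 1.1 applies. The function $\mu\mapsto\inf_X(\omega+\mu\circ F)$ is upper semicontinuous, so it attains its maximum at some $\tilde\mu$. This proves the formula.

For $\tilde x$ as in the statement,
$$\omega(\tilde x)+H(F(\tilde x))=\inf_X(\omega+\tilde\mu\circ F)\le\omega(\tilde x)+\tilde\mu(F(\tilde x))\le\omega(\tilde x)+H(F(\tilde x)).$$
Hence $\tilde x$ minimizes $\omega+\tilde\mu\circ F$, and $\tilde\mu$ is a subgradient of $H$ at $F(\tilde x)$. So $\tilde\mu=H'(F(\tilde x))$. $\triangle$

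For $Y=\mathbf R$, the following formula is part of Theorem 4 of [15], where no extremality is needed.

**COROLLARY 3.1.** - *Let $\varphi$ be an extreme point of the unit ball of $E^*$, with $E\ne\{0\}$, and let $\Psi:E\to Y$ be $1$-Lipschitz. Then*
$$\inf_{x\in E}\big(\varphi(x)+\|\Psi(x)\|\big)=\max_{\mu\in Y^*,\ \|\mu\|=1}\ \inf_{x\in E}\big(\varphi(x)+\mu(\Psi(x))\big).$$

PROOF. Apply Theorem 1.2 with $C=\{\varphi\}$, taking for $\Lambda$ the unit ball of $Y^*$. As above, the supremum over $\Lambda$ is attained. If $\|\mu\|<1$, the function $\varphi+\mu\circ\Psi$ is unbounded below. So the maximum can be taken over the unit sphere. $\triangle$

We close with a geometric consequence. Intersection theorems for convex sets in $\mathbf R^d$ with star-shaped unions are due to Breen [2] (see also [19]). In the next statement, the dimension is arbitrary and the sets need not be convex.

**THEOREM 3.3.** - *Let $X$ satisfy $(i_1)$, let $\Delta$ be a non-empty compact Hausdorff space, and let $\{A_t\}_{t\in\Delta}$ be a family of subsets of $X$. Assume that $U_x:=\{t\in\Delta:x\in A_t\}$ is open for each $x\in X$, and that $\bigcup_{t\in B}A_t$ is star-shaped for each non-empty closed set $B\subseteq\Delta$.*

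*Then there are arbitrarily small balls meeting every $A_t$.*

PROOF. Let $\Lambda$ be the set of Radon probability measures on $\Delta$, with the weak$^*$ topology. The sets
$$S_\lambda=\{x\in X:\lambda(U_x)>0\}=\bigcup_{t\in\operatorname{supp}\lambda}A_t$$
are star-shaped and form an admissible family. Since $S_{\delta_t}=A_t$, the conclusion follows from Proposition 2.1. $\triangle$
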